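\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newtheorem{defi}{Definition}[section]
\newtheorem{rem}[defi]{Remark}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{pro}[defi]{Proposition}
\newtheorem{theo}[defi]{Theorem}

\newcommand{\prob}{\mathbf{P}}
\newcommand{\esp}{\mathbf{E}}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\bcs}{\mathbf c^\star}
\newcommand{\qs}{q^\star}
\newcommand{\Qk}{\mathfrak Q_k}
\newcommand{\F}{\mathbf F}
\newcommand{\pw}{p^{\wedge}}
\newcommand{\one}{\mathbf 1}
\newcommand{\C}{\mathcal C}
\newcommand{\dd}{\,\mathrm d}

\title{A necessary and sufficient condition for the\\
strong stability of $k$-means clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

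\begin{abstract}
Le Gouic and Paris proved that $k$-means clustering in a Hilbert space is strongly stable under an absolute margin condition. Assuming only a second moment, we show that it is strongly stable if and only if the optimal codebook is unique and the wedges of angle $t$ around its Voronoi frontier have mass $O(t^2)$. We also determine the modulus of stability under weaker margins, with a moment assumption of optimal order. For $n$ observations from a regular density on $\R^d$, we prove a stability inequality without any margin assumption. Its constant is of order $n$, which is sharp, and we find the limit law of the empirical margin parameter.
\end{abstract}

\tableofcontents

\section{Introduction}

A clustering method is used for the groups that it returns. The $k$-means method selects these groups by minimizing a cost, and in practice the minimization is only approximate. It is therefore important to know when a nearly minimal cost forces a nearly optimal clustering. We describe exactly the distributions for which this happens at a linear rate.

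\subsection{Quantizers and the $k$-means scheme}

Let $(E,|.|)$ be a separable Hilbert space and fix $k\ge2$. Throughout, $X$ is an $E$-valued random variable with $\esp|X|^2<\infty$, whose law $P$ has more than $k$ points in its support. We write $\|Y\|^2=\esp|Y|^2$. A \emph{quantizer} is a Borel map $g:E\to E$ with at most $k$ values. Its risk and its excess risk are
\[
R(g)=\|X-g(X)\|^2,\qquad \ell(g)=R(g)-R^\star,\qquad\text{where } R^\star=\inf_g R(g).
\]
The set $\Qk$ consists of the nearest neighbor (NN) quantizers with exactly $k$ values. Such a map sends each $x$ to a closest point of its image, which is called its codebook. Ties may be broken arbitrarily.

Optimal quantizers exist in $\Qk$, and $R^\star$ is strictly smaller than the infimum of $R$ over maps with at most $k-1$ values. We fix an optimal $\qs\in\Qk$, with codebook $\bcs=\{c_1^\star,\dots,c_k^\star\}$, closed Voronoi cells $V_1,\dots,V_k$ and frontier $\mathcal F=\bigcup_{i\ne j}V_i\cap V_j$. Then
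\begin{equation}\label{center}
p_i:=P(V_i)>0,\qquad \esp[X\mid X\in V_i]=c_i^\star,\qquad P(\mathcal F)=0.
\end{equation}
These facts are classical; see \citet[Section 4]{GrLu00} and, for Hilbert spaces, \citet{LuPa02}. We set
\[
Z=X-\qs(X),\qquad X_\lambda=X+\lambda Z,\qquad \rho(x)=\operatorname{dist}(x,\mathcal F),
\]
\[
m=\min_{i\ne j}|c_i^\star-c_j^\star|,\qquad M=\max_{i\ne j}|c_i^\star-c_j^\star|,\qquad p_{\min}=\min_ip_i .
\]
Given independent copies $X_1,\dots,X_n$ of $X$, we denote by $P_n$ their empirical measure, by $\hat R$ the risk under $P_n$, and by $\hat q$ an optimal quantizer of $P_n$.

\subsection{Margin conditions}

A first way of comparing $\qs$ with a quantizer $q\in\Qk$ of codebook $\{c_1,\dots,c_k\}$ is the distance
\[
F_1(\qs,q)=\min_\sigma\max_i|c_i^\star-c_{\sigma(i)}|,
\]
where $\sigma$ runs over permutations. Levrard related it to the excess risk through the mass
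\[
p(t)=\prob(\rho(X)\le t)
\]
of a slab around the frontier. We recall his result in the case of a unique optimum.

\begin{theo}[\citealp{Le15}; Proposition 5 and Corollary 3 in \citealp{Le18}]\label{levrard}
Suppose that $|X|\le L$, that the optimal codebook is unique, and that $p(t)\le mp_{\min}t/(128L^2)$ for small $t$. Then, as $\ell(q)\to0$, one has $F_1(\qs,q)^2=O(\ell(q))$, and the mass misclassified by $q$ is $O(\ell(q)^{1/2})$.
\end{theo}

\subsection{Stability}

\citet{LGP18} proposed to account for the centers and the labels together, by means of
\[
\F(\qs,q)=\|q(X)-\qs(X)\|.
\]
Let $K(P)$ be the least $K$ such that $\F(\qs,q)^2\le K\ell(q)$ for all $q\in\Qk$, with $K(P)=\infty$ if there is none. In their terminology, the problem is \emph{strongly stable} for $\F^2$ when $K(P)<\infty$. We also consider the modulus of stability
\[
\omega(\e)=\sup\{\F(\qs,q)^2: q\in\Qk,\ \ell(q)\le\e\}.
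\]

\begin{defi}[after \citealp{LGP18}]\label{amc}
The absolute margin condition with parameter $\lambda_0>0$ consists of two requirements.
\begin{enumerate}
\item Almost surely, $\qs(X_{\lambda_0})=\qs(X)$.
\item For each $\lambda\in[0,\lambda_0]$, the law of $X_\lambda$ has a single optimal codebook.
\end{enumerate}
\end{defi}

\begin{theo}[Theorem 2.3 in \citealp{LGP18}]\label{lgp}
The absolute margin condition with parameter $\lambda_0$ implies $K(P)\le(1+\lambda_0)/\lambda_0$.
\end{theo}

\begin{rem}\label{literal}
We follow the numbering of the arXiv version of \citet{LGP18}. There, uniqueness is required for every random variable $Y$ with $\|X-Y\|\le\lambda_0\|Z\|$, but it is used only for $Y=X_\lambda$. We retain the weaker requirement. The stronger one is never met if $Y$ may depend on additional randomness (see Appendix \ref{A:literal}).
\end{rem}

The first requirement forbids any mass near the frontier. Le Gouic and Paris show by an example that it cannot simply be deleted. They also apply their theorem to $P_n$, and ask for a high probability lower bound on the corresponding parameter $\lambda_n$.

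Later work on nearly optimal clusterings includes the data-driven certificates of \citet{MeZh21}, and the bounds of \citet{LiCa26} for finite data sets whose clusters lie in disjoint balls. The mass near the frontier also governs stability under resampling, which is a different notion \citep{BDvL08,ShTi08}. The result closest to ours comes from combining Theorem \ref{levrard} with Proposition 2.7 of \citet{LGP18}. For \emph{bounded} $X$, this shows in essence that uniqueness and $p(t)=O(t^2)$ suffice for strong stability. For unbounded $X$ we shall see that no power bound on $p$ suffices.

We replace slabs by wedges and obtain a condition that is both necessary and sufficient, in the full generality of Theorem \ref{lgp} (Theorem \ref{main}). It comes from a two-sided estimate of $\omega$ (Theorem \ref{modulus}). We then answer the question on $\lambda_n$ for regular densities on $\R^d$ (Theorem \ref{emp}).

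\section{Stability results}

\subsection{Wedge margin condition}

When the centers move, the faces of the Voronoi diagram are tilted as well as shifted. The following function measures the mass that they can sweep.

\begin{defi}[Wedge margin condition]
For $t>0$, let
\[
\pw(t)=\sup_{|u|\le1}\prob\big(\rho(X)\le t\,(m+|\langle u,Z\rangle|)\big).
\]
We say that $P$ satisfies the wedge margin condition of order $\alpha$ if $\pw(t)\le\Gamma t^\alpha$ for some $\Gamma<\infty$ and all $t>0$, that is, if $\pw(t)=O(t^\alpha)$ as $t\to0$.
\end{defi}

\begin{rem}\label{easy}
One always has $p(mt)\le\pw(t)$, and $\pw(t)\le p((m+L)t)$ if $|Z|\le L$. By Markov's inequality and dominated convergence,
\[
\esp\frac{(m+|Z|)^2}{\rho(X)^2}<\infty\quad\Longrightarrow\quad\pw(t)=o(t^2).
\]
This applies whenever $\rho(X)$ is bounded away from $0$. The related function $p^\star$ of \citet[Definition 2.6]{LGP18} involves the norm of $Z$. Using one projection at a time is what allows us to prove a converse in any dimension.
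\end{rem}

Our main result is the following.

\begin{theo}\label{main}
Suppose that $\esp|X|^2<\infty$.
\begin{enumerate}
\item There exists $K<\infty$ such that
\[
\F(\qs,q)^2\le K\,(R(q)-R(\qs))\qquad\text{for all }q\in\Qk
\]
if and only if the optimal codebook is unique and $\pw(t)=O(t^2)$ as $t\to0$.
\item One has $\omega(\e)/\e\to1$ as $\e\to0$ if and only if the optimal codebook is unique and $\pw(t)=o(t^2)$.
\end{enumerate}
\end{theo}

An admissible value of $K$ is given in \eqref{explicit}.

\begin{rem}
Let us compare this statement with Theorem \ref{lgp}.
\begin{enumerate}
\item Under the absolute margin condition, the optimum is unique and $\rho(X)$ is bounded away from $0$. By the second assertion, the factor $(1+\lambda_0)/\lambda_0$ can then be replaced by $1+o(1)$ for nearly optimal quantizers, however small $\lambda_0$ is.
\item The support may meet the frontier. Let $k=2$ and let $P$ have density $|x|$ on $[-1,1]$. The best risk for a cut at $s\in(-1,1)$ is
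\[
\frac12-\frac49\,\frac{(1-|s|^3)^2}{1-s^4},
\]
which is minimal only at $s=0$. Since $p(t)=t^2$ for $t\le1$, the problem is strongly stable. The absolute margin condition fails for every $\lambda_0$.
\item If $P$ has a continuous density on $\R^d$ that is positive at some point of $\mathcal F$, then $p(t)$ is at least of order $t$, and the problem is not strongly stable.
\end{enumerate}
\end{rem}

Theorem \ref{main} rests on the case $\alpha=2$ of the next estimate. We write $\alpha'=\alpha/(\alpha-1)$.

\begin{theo}\label{modulus}
\begin{enumerate}
\item For every $P$ and every $0<\e<p_{\min}m^2/81$,
\[
\omega(\e)\ge\e+\frac{m^2}{3k^2}\,\pw\Big(\frac{\sqrt\e}{6M}\Big).
\]
\item Let $1<\alpha\le2$. Suppose that $\esp|X|^{\alpha'}<\infty$, that the optimal codebook is unique, and that the wedge margin condition of order $\alpha$ holds. Then, as $\e\to0$,
\[
\omega(\e)\le(1+o(1))\,\e+4k^2M^2\,\pw\Big(\frac{3\sqrt\e}{m\sqrt{p_{\min}}}\Big).
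\]
\end{enumerate}
\end{theo}

Uniqueness is necessary for $\omega(\e)\to0$. Indeed, since all $p_i$ are positive, an optimal $q$ with another codebook has $\F(\qs,q)>0$ and $\ell(q)=0$. We therefore get the following consequence.

\begin{cor}
Let $1<\alpha\le2$ and $\esp|X|^{\alpha'}<\infty$. Then $\omega(\e)=O(\e^{\alpha/2})$ as $\e\to0$ if and only if the optimal codebook is unique and the wedge margin condition of order $\alpha$ holds.
\end{cor}

For $\alpha<2$, the order $\alpha'$ of the moment cannot be lowered, and the value $\alpha=1$ must be excluded even for bounded $X$. In both cases every rate is lost.

\begin{pro}\label{sharp}
Let $1\le\alpha<2$, and let $\phi:\R_+\to\R_+$ tend to $0$ at $0$. For $k=2$, there is a law $P$ on $\R^2$ with a unique optimal codebook such that:
\begin{enumerate}
\item $\pw(t)=O(t^\alpha)$ and $p(t)=O(t^{\alpha/(2-\alpha)})$;
\item $\prob(|X|>r)=O(r^{-\alpha'})$ if $\alpha>1$, and $X$ is bounded if $\alpha=1$;
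\item $\omega(\e)>\phi(\e)$ for arbitrarily small values of $\e$.
\end{enumerate}
\end{pro}

The exponent $\alpha/(2-\alpha)$ can be arbitrarily large. This is why slabs cannot replace wedges in Theorem \ref{main}.

\subsection{Comparison with the absolute margin condition}

The proof of Theorem \ref{lgp} needs an empty margin because it applies equally to quantizers that are not NN. To make this precise, put
\[
\Lambda(P)=\sup\big\{\lambda\ge0:\ \lambda\,\F(\qs,g)^2\le(1+\lambda)\,\ell(g)\ \text{ for every quantizer }g\big\}.
\]
Thus $1+1/\Lambda(P)$ is the best stability constant over all quantizers, and
\begin{equation}\label{KL}
K(P)\le1+1/\Lambda(P).
\end{equation}

\begin{pro}\label{Lambda}
\begin{enumerate}
\item $\Lambda(P)>0$ if and only if the optimal codebook is unique and $\rho(X)\ge r_0$ almost surely for some $r_0>0$.
\item The absolute margin condition holds for $0<\lambda_0<\Lambda(P)$ and fails for $\lambda_0>\Lambda(P)$.
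\end{enumerate}
\end{pro}

The second assertion and \eqref{KL} give back Theorem \ref{lgp} with its constant. They also identify the largest parameter that it can use.

\subsection{Empirical measures}

By Proposition \ref{Lambda}, the absolute margin parameter of the sample is $\lambda_n:=\Lambda(P_n)$. Let $E=\R^d$. Suppose that $P$ has a density $f$ whose distributional gradient is a vector measure $Df$, and that
\begin{equation}\label{kappa}
\kappa:=\int(3|x|+\esp|X|)\dd|Df|(x)<\infty .
\end{equation}
Examples are finite mixtures of nondegenerate Gaussians, Student laws with finite variance, and uniform laws on convex bodies.

\begin{theo}\label{emp}
Assume \eqref{kappa}.
\begin{enumerate}
\item For all $n>k$ and $\lambda>0$, one has $\prob(\lambda_n<\lambda)\le\kappa n\lambda$. Hence, for $0<\delta<1$, with probability at least $1-\delta$, every quantizer $g$ satisfies
\[
\frac1n\sum_{i=1}^n|g(X_i)-\hat q(X_i)|^2\le\Big(1+\frac{\kappa n}\delta\Big)\big(\hat R(g)-\hat R(\hat q)\big).
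\]
\item Suppose also that $f\in W^{1,1}(\R^d)$ and that
\[
\theta:=-\int\langle\qs(x),\nabla f(x)\rangle\dd x
\]
has the same value for all optimal $\qs$, as it does when the optimal codebook is unique. Then $\prob(n\lambda_n\ge s)\to e^{-\theta s}$ for every $s\ge0$.
\item If, in addition, $\theta>0$, then $K(P_n)/n$ and $n/K(P_n)$ are both bounded in probability.
\end{enumerate}
\end{theo}

The first assertion requires neither a margin nor a unique optimum for $P$, and $\kappa$ does not depend on $k$. The third shows that the order $n$ is exact, even for NN quantizers. Integrating by parts in each cell gives
\[
\theta=\sum_{i<j}|c_i^\star-c_j^\star|\int_{V_i\cap V_j}f\dd\mathcal H^{d-1},
\]
so $\theta>0$ unless the trace of $f$ on the frontier vanishes. For the standard Gaussian law, \eqref{center} gives $\theta=\esp\langle\qs(X),X\rangle=d-R^\star$ for every optimal $\qs$. The limit law therefore holds in this case, although there are infinitely many optimal codebooks when $d\ge2$. We do not treat $\lambda_n$ for singular laws or in infinite dimension.

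\section{Proofs}

We prove here the three theorems of Section 2 and Proposition \ref{Lambda}. A compactness lemma and the construction for Proposition \ref{sharp} are in the appendix.

\subsection{Proof of Theorems \ref{main} and \ref{modulus}}

For $i\ne j$, let $r_{ij}=|c_j^\star-c_i^\star|$ and $e_{ij}=(c_j^\star-c_i^\star)/r_{ij}$. For $x\in V_i$ we write $z=x-c_i^\star$, so that
\begin{equation}\label{rho}
\rho(x)=\min_{j\ne i}\rho_{ij}(x),\qquad\rho_{ij}(x):=r_{ij}/2-\langle e_{ij},z\rangle\ge0 .
\end{equation}
Consider centers $c_i=c_i^\star+h_i$. Expanding the squares gives, for $x\in V_i$ and $j\neq i$,
\begin{equation}\label{expand}
|x-c_j|^2-|x-c_i|^2=2r_{ij}\rho_{ij}(x)-2\langle z,h_j-h_i\rangle+2r_{ij}\langle e_{ij},h_j\rangle+|h_j|^2-|h_i|^2 .
\end{equation}
Define $I$ by $\qs(X)=c_I^\star$. By \eqref{center},
\begin{equation}\label{H}
\|X-c_I\|^2=R^\star+H,\qquad H:=\sum_ip_i|h_i|^2 .
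\end{equation}

\begin{proof}[Proof of Theorem \ref{modulus}, assertion 1]
We move one center so that it captures a whole wedge. Let $t=\sqrt\e/(6M)$. Fix $i\ne j$ and $|u|\le1$, write $r=r_{ij}$ and $e=e_{ij}$, and set
\[
W_{ij}(u)=\{x\in V_i:\ \rho_{ij}(x)\le t(m+\langle u,z\rangle)\}.
\]
Replace $c_j^\star$ by $c_j=c_j^\star+h$, where $h=sr(u-5e)$ and $s>0$ is determined by $p_j|h|^2=\e$. Then $\sqrt\e\le|h|<m/9$ and $4sr\le|h|\le6sr$, whence $t\le s<1/36$. The new codebook has $k$ points. Let $q$ be an NN quantizer for it. By \eqref{H}, $\ell(q)\le\e$.

For $x\in W_{ij}(u)$ we have $0\le\rho_{ij}(x)\le s(m+\langle u,z\rangle)$ and $\langle e,z\rangle\le r/2$. So \eqref{expand} yields
\begin{align*}
|x-c_j|^2-|x-c_i^\star|^2
&\le2srm+10sr\langle e,z\rangle+2sr^2(\langle e,u\rangle-5)+36s^2r^2\\
&\le sr^2(2+5-8+36s)<0 .
\end{align*}
Hence $q(x)\ne c_i^\star$, and so $|q(x)-c_i^\star|\ge8m/9$. Moreover, every value of $q$ is at distance at least $|h|$ from $c_j^\star$. Integrating over $V_j$ and over $W_{ij}(u)$, we get
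\[
\omega(\e)\ge\F(\qs,q)^2\ge\e+\tfrac{64}{81}\,m^2P(W_{ij}(u)).
\]
The event $\{\rho(X)\le t(m+|\langle u,Z\rangle|)\}$ is covered by the $2k(k-1)$ events $\{X\in W_{ij}(\pm u)\}$. Since $32/81>1/3$, the assertion follows.
\end{proof}

The next lemma follows the scheme of \citet{Le15} and of \citet[Proposition 2.7]{LGP18}. The differences are that we keep track of the direction of the tilt, and that H\"older's inequality takes the place of boundedness.

\begin{lem}\label{local}
Let $q\in\Qk$ have centers $c_i=c_i^\star+h_i$, with $\max_i|h_i|=mt$ and $0<t\le1$. Then, for $x\in V_i$ and $j\ne i$,
\begin{equation}\label{pointwise}
|x-c_j|^2-|x-c_i|^2\ge2r_{ij}\big(\rho(x)-2t(m+|z|)\big),
\end{equation}
and
\begin{equation}\label{Fup}
\F(\qs,q)^2\le H+4k^2M^2\pw(2t).
\end{equation}
If $\esp|X|^{\alpha'}<\infty$ and the wedge margin condition of order $\alpha>1$ holds with constant $\Gamma$, then $\ell(q)\ge(1-\eta(t))H$, where
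\[
\eta(t)=\frac{8(k^2\Gamma)^{1/\alpha}}{mp_{\min}}\Big(\esp\big[(M+|Z|)^{\alpha'}\one\{\rho(X)\le2t(m+|Z|)\}\big]\Big)^{1/\alpha'}
\]
decreases to $0$ as $t\downarrow0$.
\end{lem}

\begin{proof}
Write $h_j-h_i=2mt\,u_{ij}$ with $|u_{ij}|\le1$. Since $m\le r_{ij}$ and $t\le1$, \eqref{expand} gives
\begin{align}
|x-c_j|^2-|x-c_i|^2&\ge2r_{ij}\rho(x)-4mt\big(r_{ij}+|\langle u_{ij},z\rangle|\big)\label{first}\\
&\ge2r_{ij}\big(\rho(x)-2t(m+|\langle u_{ij},z\rangle|)\big),\label{second}
\end{align}
which implies \eqref{pointwise}. Let $B=\{q(X)\ne c_I\}$. As $q$ is NN, \eqref{second} shows that
\[
\prob(B)\le k^2\pw(2t)\qquad\text{and}\qquad B\subset\{\rho(X)\le2t(m+|Z|)\}.
\]
The distance $|q(X)-\qs(X)|$ equals $|h_I|$ outside $B$ and is at most $2M$ on $B$. This proves \eqref{Fup}. Next, \eqref{H} and \eqref{first} give
\[
H-\ell(q)=\esp\big[(|X-c_I|^2-|X-q(X)|^2)\one_B\big]\le4mt\,\esp[(M+|Z|)\one_B].
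\]
Apply H\"older's inequality and use $\prob(B)^{1/\alpha}\le2t(k^2\Gamma)^{1/\alpha}$. The right side is then at most $\eta(t)p_{\min}m^2t^2\le\eta(t)H$. Finally, $\eta(t)\downarrow0$ by dominated convergence, because $\rho(X)>0$ almost surely.
\end{proof}

For $t=0$, inequality \eqref{pointwise} remains true and $q(X)=\qs(X)$ almost surely, so this case needs no separate treatment below.

\begin{proof}[Proof of Theorem \ref{modulus}, assertion 2]
Choose $t_0\in(0,1]$ with $\eta(t_0)\le1/2$. By uniqueness and Lemma \ref{compact},
\[
\Delta:=\inf\{\ell(q):q\in\Qk,\ F_1(\qs,q)>mt_0\}>0 .
\]
Let $\ell(q)\le\e<\Delta$, and label the centers of $q$ so that $\max_i|h_i|=F_1(\qs,q)=mt$. Then $t\le t_0$, and Lemma \ref{local} gives
\begin{equation}\label{growth}
p_{\min}m^2t^2\le H\le2\ell(q).
\end{equation}
Thus $t\le t_\e:=\min\{t_0,\sqrt{2\e/p_{\min}}/m\}$ and $H\le\e/(1-\eta(t_\e))$. Inserting these two bounds in \eqref{Fup} completes the proof.
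\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In both assertions, necessity follows from the lower bound in Theorem \ref{modulus} and from the fact that $\omega(\e)\to0$ forces uniqueness. Sufficiency in the second assertion is Theorem \ref{modulus} with $\alpha=\alpha'=2$.

For sufficiency in the first assertion, take $\alpha=2$ and $\Delta$ as above. If $\ell(q)<\Delta$, use \eqref{Fup}, $\pw(2t)\le4\Gamma t^2$ and \eqref{growth}. For any quantizer $g$ with $\ell(g)\ge\Delta$,
\begin{equation}\label{far}
\F(\qs,g)^2\le2R(g)+2R^\star\le(2+4R^\star/\Delta)\,\ell(g).
\end{equation}
Together these give
\begin{equation}\label{explicit}
K(P)\le2+\max\Big\{\frac{32k^2M^2\Gamma}{m^2p_{\min}},\ \frac{4R^\star}\Delta\Big\},
\end{equation}
which is finite.
\end{proof}

\subsection{Proof of Proposition \ref{Lambda}}

We use the identity on which Theorem \ref{lgp} is based; see also \citet[Theorem 3.3]{ALP20} for its counterpart for barycenters. For every quantizer $g$,
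\begin{equation}\label{identity}
\|X_\lambda-g(X)\|^2-\|X_\lambda-\qs(X)\|^2=(1+\lambda)\,\ell(g)-\lambda\,\F(\qs,g)^2 .
\end{equation}
Indeed, with $Y=g(X)-\qs(X)$, both sides equal $\|Y\|^2-2(1+\lambda)\esp\langle Z,Y\rangle$. Any $q(X_\lambda)$ is of the form $g(X)$. Therefore
\begin{equation}\label{criterion}
\lambda\le\Lambda(P)\iff\|X_\lambda-\qs(X)\|^2\text{ is the optimal risk for the law of }X_\lambda .
\end{equation}
We write $\Lambda=\Lambda(P)$ and proceed in three steps.

\emph{Step 1.} Let $0\le\lambda<\Lambda$. The right side of \eqref{identity} is positive unless $\F(\qs,g)=0$. So every optimal quantizer $q$ for $X_\lambda$ satisfies $q(X_\lambda)=\qs(X)$ almost surely, and has codebook $\bcs$. By \eqref{criterion} and the NN property, $\qs$ is one of them. Hence the absolute margin condition holds for $0<\lambda_0<\Lambda$.

The first requirement of that condition implies $(1+\lambda_0)\langle e_{Ij},Z\rangle\le r_{Ij}/2$ for $j\ne I$. By \eqref{rho}, it follows that
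\begin{equation}\label{hard}
X_\lambda\in V_I\quad\text{and}\quad\rho(X_\lambda)\ge\frac m2\,\frac{\lambda_0-\lambda}{1+\lambda_0}\qquad(0\le\lambda<\lambda_0).
\end{equation}
With $\lambda=0$, this proves the necessity part of assertion 1.

\emph{Step 2.} Suppose that the optimum is unique and $\rho(X)\ge r_0>0$. By Remark \ref{easy}, the preceding subsection applies with $\alpha=2$. Let $g$ be a quantizer with $\ell(g)<\Delta$, and choose $q\in\Qk$ whose codebook contains the image of $g$. Then $\ell(q)\le\ell(g)$. By \eqref{growth}, $F_1(\qs,q)=mt$ with $t\le1$ and $p_{\min}m^2t^2\le2\ell(g)$.

On the event $\{4t(m+|Z|)\le r_0\}$, \eqref{pointwise} gives $|X-c_j|^2-|X-c_I|^2\ge mr_0$ for all $j\ne I$. Applying Markov's inequality to the complement, we obtain
\[
\prob(g(X)\ne c_I)\le\frac{R(g)-R(q)}{mr_0}+\frac{16t^2\,\esp(m+|Z|)^2}{r_0^2}.
\]
Consequently $\F(\qs,g)^2\le m^2t^2+4M^2\prob(g(X)\ne c_I)\le C\ell(g)$, with $C$ independent of $g$. Together with \eqref{far}, this gives $\Lambda>0$.

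\emph{Step 3.} Suppose that the absolute margin condition holds for some $\lambda_0>\Lambda$. By \eqref{criterion}, $\bcs$ is optimal for $X_\Lambda$, with positive risk. It is the only optimal codebook by assumption, and \eqref{hard} holds with $\lambda=\Lambda$. So Step 2 applies to the law of $X_\Lambda$. By \eqref{criterion} for that law, there is $\mu>0$ such that $\qs(X)$ attains the optimal risk for
\[
X_\Lambda+\mu(X_\Lambda-\qs(X))=X_{\Lambda+\mu(1+\Lambda)} .
\]
This contradicts \eqref{criterion} for $P$.\qed

\subsection{Proof of Theorem \ref{emp}}

We regard the sample as a single point $x=(x_1,\dots,x_n)$ of $\R^{nd}$. Then $k$-means becomes the projection on the set $\mathcal S$ of $n$-tuples with at most $k$ distinct entries. For a partition $\C$ of $\{1,\dots,n\}$ into $k$ nonempty blocks, let $\Pi_\C$ be the orthogonal projection that averages over each block. It has rank $kd$, and $\mathcal S$ is the union of the ranges of the $\Pi_\C$. Define the closed cones
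\[
D_\C=\{x:\ |\Pi_\C x|\ge|\Pi_{\C'}x|\text{ for all }\C'\}.
\]
Thus $x\in D_\C$ means that $\Pi_\C x$ is a nearest point of $\mathcal S$ to $x$. Two different cones meet within the zero set of a nonzero quadratic form. So Lebesgue almost every $x$ has distinct entries and lies in exactly one $D_\C$. For such an $x$ we put
\[
\hat y=\Pi_\C x=(\hat q(x_i))_{i\le n},\qquad x^\lambda=x+\lambda(x-\hat y).
\]
Since $\Pi_\C x^\lambda=\hat y$, criterion \eqref{criterion} reads
\begin{equation}\label{cone}
\lambda\le\lambda_n\iff x^\lambda\in D_\C .
\end{equation}

The first lemma is an exact equation for the law of $\lambda_n$. Its proof slides points toward their projections, as is done for Steiner formulas \citep{HLW04}. For Gaussian data, the quantity $\esp S_n-kd$ below is the correction to Stein's formula that arises in the study of degrees of freedom \citep{HaSo14,Ho20}.

\begin{lem}\label{law}
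Assume \eqref{kappa} and $f\in W^{1,1}$. Let $\xi=\nabla f/f$ on $\{f>0\}$, and set
\[
\tau_n=\log(1+\lambda_n),\qquad S_n=-\sum_{i=1}^n\langle\xi(X_i),\hat q(X_i)\rangle .
\]
Then, for all $\tau\ge0$,
\[
\prob(\tau_n\ge\tau)=1-\int_0^\tau\esp\big[(S_n-kd)\,\one\{\tau_n\ge s\}\big]\dd s .
\]
\end{lem}

\begin{proof}
Let $e^\tau=1+\lambda$, so that $e^{\tau\Pi_\C}=\mathrm{Id}+\lambda\Pi_\C$ and $x=e^{-\tau}e^{\tau\Pi_\C}x^\lambda$. Since $D_\C$ is a cone, \eqref{cone} is equivalent to $x\in e^{\tau\Pi_\C}D_\C$. Moreover $e^{\tau\Pi_\C}D_\C\subset D_\C$. Indeed, for $v\in D_\C$, the point $e^{-\tau}e^{\tau\Pi_\C}v$ lies on the segment from $v$ to $\Pi_\C v$, so $\Pi_\C v$ is a nearest point of $\mathcal S$ to it as well. It follows that
\begin{equation}\label{sum}
\prob(\tau_n\ge\tau)=\sum_\C\int_{e^{\tau\Pi_\C}D_\C}f^{\otimes n}.
\end{equation}

Fix $\C$ and drop it from the notation. For $\Phi\in C_c^\infty(\R^{nd})$, a linear change of variables gives $\int_{e^{s\Pi}D}\Phi=e^{skd}\int_D\Phi(e^{s\Pi}v)\dd v$. Differentiating in $s$ and changing variables back, we find
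\begin{equation}\label{flow}
\int_{e^{\tau\Pi}D}\Phi-\int_D\Phi=\int_0^\tau\!\!\int_{e^{s\Pi}D}\big(kd\,\Phi(x)+\langle\nabla\Phi(x),\Pi x\rangle\big)\dd x\dd s .
\end{equation}
Both sides are continuous for the norm $\int|\Phi|+\int|x||\nabla\Phi|$, which is finite for $f^{\otimes n}$ by \eqref{kappa}. In this norm, $f^{\otimes n}$ is a limit of test functions: multiply by a cutoff $\chi_r=\chi(\cdot/r)$, for which $|x||\nabla\chi_r(x)|\le C\one\{|x|\ge r\}$, and then mollify. So \eqref{flow} holds for $\Phi=f^{\otimes n}$.

Since $\nabla f=0$ almost everywhere on $\{f=0\}$, we have $\langle\nabla\Phi(x),\Pi x\rangle=-S_n\Phi(x)$ almost everywhere on $D$. It remains to sum over $\C$ and use \eqref{sum}.
\end{proof}

The second lemma is a deterministic converse to \eqref{KL}. Let $\hat m$ and $\hat M$ be the least and the largest distance between two centers of $\hat q$.

\begin{lem}\label{converse}
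If $x$ has distinct entries, lies in exactly one $D_\C$, and $0<\lambda_n<\infty$, then
\[
\frac1{K(P_n)}\le6k\lambda_n(1+\lambda_n)+8kn\lambda_n^2\,\frac{\hat M^2}{\hat m^2}.
\]
\end{lem}

\begin{proof}
Write $\lambda=\lambda_n$ and $\mu=\lambda/(1+\lambda)$. For $n$-tuples, let $\|y\|^2=n^{-1}\sum_i|y_i|^2$ and $\hat\ell(y)=\|x-y\|^2-\|x-\hat y\|^2$. By \eqref{cone}, $x^\lambda\in D_\C$. It also lies in some $D_{\C'}$ with $\C'\ne\C$, since otherwise $\lambda$ could be increased. Put $y=\Pi_{\C'}x^\lambda$ and $A=\|y-\hat y\|^2$. Both $y$ and $\hat y$ are nearest points of $\mathcal S$ to $x^\lambda$, so \eqref{identity} gives $\hat\ell(y)=\mu A$. Some block of $\C'$ meets two blocks of $\C$, and therefore
\[
A\ge\hat m^2/(2n).
\]
As $x^\lambda\notin\mathcal S$, the minimality of $y$ implies that it has exactly $k$ distinct entries, and that $y_i$ is a closest one to $x_i^\lambda$.

Choose a block $G$ of $\C$ that contributes at least $A/k$ to $A$, and let $\hat c$ be its center. The homothety $T(v)=v+\mu(\hat c-v)$ of $\R^d$ maps $x_i^\lambda$ to $x_i$ for $i\in G$. Hence there is $q\in\Qk$, with codebook $\{T(y_i):i\le n\}$, such that $q(x_i)=T(y_i)$ for $i\in G$. As $T$ fixes $\hat c$,
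\[
\frac1n\sum_i|q(x_i)-\hat q(x_i)|^2\ge\frac A{k(1+\lambda)^2}.
\]
Now let $w=(\mu(\hat c-y_i))_{i\le n}$, so that $\|w\|^2\le2\mu^2(\hat M^2+A)$. The tuple $y-w$ lies in $\mathcal S$, so $\hat\ell(y-w)\ge0$. By the NN property and the parallelogram law,
\[
\hat R(q)-\hat R(\hat q)\le\hat\ell(y+w)\le2\hat\ell(y)+2\|w\|^2\le A\Big(6\mu+8n\mu^2\frac{\hat M^2}{\hat m^2}\Big).
\]
The lemma follows from the last two displays.
\end{proof}

\begin{proof}[Proof of Theorem \ref{emp}]
\emph{Assertion 1.} Suppose first that $f\in W^{1,1}$. The centers of $\hat q$ are averages of sample points over the blocks of a partition, so one of them has norm at most $n^{-1}\sum_j|X_j|$. By the NN property, $|\hat q(X_i)|\le2|X_i|+n^{-1}\sum_j|X_j|$. Thus
\[
\frac{|S_n|}n\le U_n:=\frac1n\sum_i|\xi(X_i)|\Big(2|X_i|+\frac1n\sum_j|X_j|\Big),
\]
and
\begin{equation}\label{Un}
\esp U_n=\Big(2+\frac1n\Big)\int|x||\nabla f|+\Big(1-\frac1n\Big)\esp|X|\int|\nabla f|\le\kappa .
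\end{equation}
Lemma \ref{law} gives $\prob(\lambda_n<\lambda)\le\log(1+\lambda)\,\esp|S_n|\le\kappa n\lambda$.

In general, convolve $f$ with a smooth probability density supported in the ball of radius $\sigma$. The result $f_\sigma$ satisfies \eqref{kappa} with a constant at most $\kappa+4\sigma|Df|(\R^d)$, and $f_\sigma^{\otimes n}\to f^{\otimes n}$ in $L^1$ as $\sigma\to0$. Since $\{\lambda_n<\lambda\}$ is a fixed subset of $\R^{nd}$, the bound passes to the limit. The stability inequality follows by taking $\lambda=\delta/(\kappa n)$.

\emph{Assertion 2.} We first show that $S_n/n\to\theta$ almost surely. Fix $\e>0$. For each optimal $\qs$, dominated convergence provides $t\in(0,1]$ such that
\[
\psi(x)=|\xi(x)|\big(mt+2M\one\{\rho(x)\le2t(m+|x-\qs(x)|)\}\big)
\]
satisfies $\esp\psi(X)\le\e$. By \eqref{pointwise}, $|\xi|\,|q-\qs|\le\psi$ for every $q\in\Qk$ with $F_1(\qs,q)<mt$. By Lemma \ref{compact}, finitely many of these open balls cover the set of optimal codebooks, and almost surely $\hat q$ eventually lies in their union. Apply the law of large numbers to the finitely many corresponding functions $\psi$ and $\langle\xi,\qs\rangle$. This gives $\limsup|S_n/n-\theta|\le\e$, as wanted.

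The nonnegative variables $U_n$ converge almost surely to a constant, which by \eqref{Un} is also the limit of their means. They are therefore uniformly integrable, and
\[
\delta_n:=\esp\Big|\frac{S_n-kd}n-\theta\Big|\longrightarrow0 .
\]
By Lemma \ref{law}, the function $G_n(s)=\prob(n\tau_n\ge s)$ is absolutely continuous, with $G_n(0)=1$ and $|G_n'+\theta G_n|\le\delta_n$ almost everywhere. Integrating the derivative of $e^{\theta s}G_n(s)$ shows that $G_n(s)\to e^{-\theta s}$ locally uniformly. Finally, $\prob(n\lambda_n\ge s)=G_n(n\log(1+s/n))$.

\emph{Assertion 3.} By \eqref{KL} and assertion 1, $K(P_n)/n$ is bounded in probability. When $\theta>0$, so is $n\lambda_n$, by assertion 2. The sequence $\hat M/\hat m$ is almost surely bounded, by Lemma \ref{compact}. Lemma \ref{converse} now shows that $n/K(P_n)$ is bounded in probability.
\end{proof}

\appendix
\section{Technical results}

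\subsection{A compactness result}

The following lemma is of a classical type \citep[see][]{Po82,GrLu00}. We include a proof that is valid in infinite dimension.

\begin{lem}\label{compact}
If $q_n\in\Qk$ and $R(q_n)\to R^\star$, then a subsequence of the codebooks of $q_n$ converges in norm, after labeling, to an optimal codebook. This applies when $q_n$ is optimal for a law $Q_n$ that tends to $P$ in the Wasserstein distance $W_2$. In particular, it applies almost surely to $\hat q$.
\end{lem}

\begin{proof}
Let $c_j^n$ be the centers of $q_n$, and let $A_j^n=\{q_n(X)=c_j^n\}$. The operator $\varphi\mapsto\esp[\varphi(X)X]$ from $L^2(P)$ to $E$ is Hilbert--Schmidt, hence compact. Along a subsequence, therefore, $\prob(A_j^n)\to\pi_j$ and $\esp[X\one_{A_j^n}]$ converges in norm, for every $j$. If $\pi_j>0$, the mean $b_j^n=\esp[X\mid A_j^n]$ thus has a limit $b_j$.

Suppose that $\pi_j=0$, and choose $i$ with $\pi_i>0$. Use the value $b_i^n$ on $A_i^n\cup A_j^n$, and keep $q_n$ elsewhere. This map has at most $k-1$ values, and its risk is at most $R(q_n)+\esp[|X-b_i^n|^2\one_{A_j^n}]$, which tends to $R^\star$. That is impossible, so all $\pi_j$ are positive. Replacing each $c_j^n$ by $b_j^n$ now shows that
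\[
\sum_j\prob(A_j^n)\,|c_j^n-b_j^n|^2\le\ell(q_n)\to0 .
\]
Hence $c_j^n\to b_j$. The NN risk is continuous in the centers, so $\{b_1,\dots,b_k\}$ is optimal.

For $q\in\Qk$, the function $x\mapsto|x-q(x)|$ is $1$-Lipschitz. Its $L^2$ norms under $P$ and under $Q_n$ thus differ by at most $W_2(P,Q_n)$. This gives the second statement. The third follows because $W_2(P,P_n)\to0$ almost surely.
\end{proof}

\subsection{Proof for Remark \ref{literal}}\label{A:literal}

Suppose that every $Y$ in an $L^2$ ball around $X$ has a unique optimal codebook. Let $A$ be an event of small probability $\delta>0$, independent of $X$. For $s\in[0,1]$, let $Y_s$ equal $y_s=(1-s)c_1^\star+sc_2^\star$ on $A$, and $X$ elsewhere. For small $\delta$, all the $Y_s$ lie in the ball. By Lemma \ref{compact}, their optimal codebooks then stay within $m/4$ of $\bcs$ and depend continuously on $s$. The atom $y_s$ travels from the first cell to the second, so it lies on the frontier for some $s$. This contradicts \eqref{center} for the law of $Y_s$.\qed

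\subsection{Proof of Proposition \ref{sharp}}

We place light atoms at positions where their assignment is nearly tied. For $j\ge1$, let $a_j=a2^{-j}$ and $L_j=a_j^{1/\alpha-1}$. Since $\alpha<2$, we may choose $a\in(0,1)$ so small that $\sum_ja_jL_j^2\le1/90$. Note that $L_j\ge1$. For $s\in[-1,1]^{\mathbb N}$, let $P_s$ put mass $(1-a)/2\ge1/3$ at each of the points $o_\pm=(\pm1,0)$, and mass $a_j$ at $x_j=L_j(s_j,1)$.

A labeling $\sigma\in\{+,-\}^{\mathbb N}$ puts $x_j$ in the group of $o_{\sigma_j}$. Let $c_\pm$ be the means of the two groups, and let $\Psi(s,\sigma)$ be the weighted sum of squares within groups. The function $\Psi$ is continuous on the compact product space. From $|x_j-o_\pm|\le3L_j$ we get
\[
|c_\pm-o_\pm|\le1/10,\qquad\Psi\le1/10 .
\]
A quantizer that merges $o_+$ and $o_-$ has risk at least $2/3$. Hence $R^\star=\min_\sigma\Psi(s,\sigma)$, and the optimal codebooks are the pairs of means of the minimizing labelings.

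Move $x_j$ from its group, of mass $\nu\le1$ and mean $c$, to the other group, of mass $\nu'$ and mean $c'$. By the usual transfer formula \citep{Ha75}, $\Psi$ changes by
\[
a_j\Big(\frac{\nu'}{\nu'+a_j}|x_j-c'|^2-\frac\nu{\nu-a_j}|x_j-c|^2\Big)\le a_j\big(|x_j-c'|^2-(1+a_j)|x_j-c|^2\big).
\]
The change is at least $R^\star-\Psi(s,\sigma)$, and $|x_j-c|\ge0.9L_j$. Therefore
\begin{equation}\label{flip}
|x_j-c'|^2-|x_j-c|^2\ge\tfrac45a_jL_j^2-\frac{\Psi(s,\sigma)-R^\star}{a_j}.
\end{equation}

\emph{Choice of $s$.} Consider the continuous functions
\[
\gamma_j(s)=\min_{\sigma_j=-}\Psi(s,\sigma)-\min_{\sigma_j=+}\Psi(s,\sigma).
\]
The derivative of $\Psi-a_jL_j^2s_j^2$ in $s_j$ is $-2a_jL_j$ times the first coordinate of $c_{\sigma_j}$. It is at least $a_jL_j$ if $\sigma_j=-$, and at most $-a_jL_j$ if $\sigma_j=+$. So $\gamma_j$ is strictly increasing in $s_j$. If $s_j=1$, then $x_j$ is closer to $c_+$ than to $c_-$ for every labeling, and the transfer formula gives $\gamma_j>0$. Similarly, $\gamma_j<0$ if $s_j=-1$.

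Choose $0<\e_j\le a_j^2/2$ with $\phi(\e_j)<a_j$. The open sets
\[
\{\gamma_N\ne0\}\qquad\text{and}\qquad\bigcup_{j\ge N}\{0<\gamma_j<\e_j\}\qquad(N\ge1)
\]
are dense in $[-1,1]^{\mathbb N}$. For the first, this follows from strict monotonicity. For the second, a basic open set leaves some coordinate $s_j$ with $j\ge N$ free, and the intermediate value theorem applies. By Baire's theorem, some $s$ belongs to all these sets. We take $P=P_s$. No $\gamma_j(s)$ vanishes, so the minimizing labeling is unique, and so is the optimal codebook.

\emph{Margins and tails.} Since $m\le2.2$, inequality \eqref{flip} for the optimal labeling gives
\[
\rho(x_j)\ge a_jL_j^2/6=a_j^{(2-\alpha)/\alpha}/6 .
\]
Also $m+|x_j-\qs(x_j)|\le5L_j$. So $x_j$ can contribute to $\pw(t)$ only if $a_j^{1/\alpha}=a_jL_j\le30t$. For small $t$, the points $o_\pm$ contribute to neither $p(t)$ nor $\pw(t)$. Summing geometric series, we get
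\[
\pw(t)\le2(30t)^\alpha,\qquad p(t)\le2(6t)^{\alpha/(2-\alpha)} .
\]
The second assertion follows from $|x_j|\le\sqrt2L_j$, because $a_j=L_j^{-\alpha'}$ if $\alpha>1$, and $L_j=1$ if $\alpha=1$.

\emph{Instability.} Let $j$ be one of the infinitely many indices with $0<\gamma_j(s)<\e_j$. The optimal labeling has $\sigma_j=+$, so $\qs(x_j)$ is within $1/10$ of $o_+$. Let $q$ be an NN quantizer for the means of the best labeling with $\sigma_j=-$. Then $\ell(q)\le\gamma_j(s)<\e_j$. The right side of \eqref{flip} is positive for this labeling, so $q(x_j)$ is within $1/10$ of $o_-$. Hence $\omega(\e_j)\ge\F(\qs,q)^2\ge a_j>\phi(\e_j)$.\qed

\begin{thebibliography}{99}

\bibitem[Ahidar-Coutrix et~al.(2020)]{ALP20}
A.~Ahidar-Coutrix, T.~Le~Gouic and Q.~Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. \emph{Probab. Theory Related Fields}, 177, 2020. arXiv:1806.02740.

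\bibitem[Ben-David and von Luxburg(2008)]{BDvL08}
S.~Ben-David and U.~von Luxburg. Relating clustering stability to properties of cluster boundaries. In \emph{COLT}, 2008.

\bibitem[Graf and Luschgy(2000)]{GrLu00}
S.~Graf and H.~Luschgy. \emph{Foundations of Quantization for Probability Distributions}. Lecture Notes in Mathematics 1730, Springer, 2000.

\bibitem[Hansen and Sokol(2014)]{HaSo14}
N.~R. Hansen and A.~Sokol. Degrees of freedom for nonlinear least squares estimation. arXiv:1402.2997, 2014.

\bibitem[Hartigan(1975)]{Ha75}
J.~A. Hartigan. \emph{Clustering Algorithms}. Wiley, 1975.

\bibitem[Hofmeyr(2020)]{Ho20}
D.~P. Hofmeyr. Degrees of freedom and model selection for $k$-means clustering. \emph{Comput. Statist. Data Anal.}, 149, 2020. arXiv:1806.02034.

\bibitem[Hug et~al.(2004)]{HLW04}
D.~Hug, G.~Last and W.~Weil. A local Steiner-type formula for general closed sets and applications. \emph{Math. Z.}, 246:237--272, 2004.

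\bibitem[Le~Gouic and Paris(2018)]{LGP18}
T.~Le~Gouic and Q.~Paris. A notion of stability for $k$-means clustering. \emph{Electron. J. Stat.}, 12(2):4239--4263, 2018. arXiv:1801.09419.

\bibitem[Levrard(2015)]{Le15}
C.~Levrard. Nonasymptotic bounds for vector quantization in Hilbert spaces. \emph{Ann. Statist.}, 43(2):592--619, 2015.

\bibitem[Levrard(2018)]{Le18}
C.~Levrard. Quantization/clustering: when and why does $k$-means work? \emph{J. Soc. Fr. Stat.}, 159(1), 2018. arXiv:1801.03742.

\bibitem[Li and Cao(2026)]{LiCa26}
R.~Li and J.~Cao. The condition-number principle for prototype clustering. arXiv:2604.07744, 2026.

\bibitem[Luschgy and Pag\`es(2002)]{LuPa02}
H.~Luschgy and G.~Pag\`es. Functional quantization of Gaussian processes. \emph{J. Funct. Anal.}, 196:486--531, 2002.

\bibitem[Meil\u{a} and Zhang(2021)]{MeZh21}
M.~Meil\u{a} and H.~Zhang. Distribution free optimality intervals for clustering. arXiv:2107.14442, 2021.

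\bibitem[Pollard(1982)]{Po82}
D.~Pollard. Quantization and the method of $k$-means. \emph{IEEE Trans. Inform. Theory}, 28:199--205, 1982.

\bibitem[Shamir and Tishby(2008)]{ShTi08}
O.~Shamir and N.~Tishby. Model selection and stability in $k$-means clustering. In \emph{COLT}, 2008.

\end{thebibliography}
\end{document}
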